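\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Correlated vs Independent Side Information\\ in Decentralized Guesswork}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ agents, who do not communicate, try to guess a long i.i.d.\ password, each after seeing it through the same finite memoryless channel. With independent observations, the guesswork exponent approaches a floor at rate $1/m$. We ask how far this can be improved by correlating the observations, keeping each agent's channel fixed and the joint channel memoryless. For a uniform binary password and almost every BEC or BSC, we prove that the least possible distance to the floor is $(m/4)^{-3m/2}2^{o(m)}$, although it is only polynomially small under every exchangeable correlation. For almost every binary asymmetric channel it is $(m/4)^{-5m/4}2^{o(m)}$. Both rates come from matching bounds in terms of the rational approximations of the channel parameters. For every source and channel we construct a correlation that achieves $(m/4)^{-m}2^{o(m)}$, and we show that no faster rate holds for all channels.
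\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a password $X^n$ with i.i.d.\ letters, under brute-force attack by $m$ agents. Agent $i$ holds a noisy copy $Y^n_{(i)}$ of the password and works through a list of candidates built from that copy alone. The attack ends at the first correct guess. The $\alpha$-th moment of its duration grows exponentially in $n$, and the growth rate is the decentralized guesswork exponent.

Salamatian, Beirami, Cohen and M\'edard \cite{SBCM} computed this exponent for a uniform binary password seen through $m$ independent binary erasure channels ($\texttt{BEC}_\epsilon$) or binary symmetric channels ($\texttt{BSC}_\delta$). Every extra agent helps, but the exponent stays above the floor $\alpha H(X|Y)$, by an amount of order $1/m$.

The copies need not be independent, however. A user who derives several passwords from one may avoid changing the same position twice, and observers may be placed so that they see different keystrokes. As an example, let four agents face erasure probability $2/5$. At each position, erase the bit of agent $1$ alone with probability $2/5$, and otherwise erase the bits of a random pair of the other three. Each agent still sees a $\texttt{BEC}_{2/5}$. But the erasure indicators satisfy
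\[
2Z_1+Z_2+Z_3+Z_4=2,
\]
so some agent always has at most $2n/5$ erasures. These four agents reach the floor, which no finite number of independent agents does.

This example depends on a convenient value of $\epsilon$. We determine what correlation can do at every value. The distance to the floor turns out to be superexponentially small in $m$, and its size depends on the arithmetic of the channel parameters.

\noindent\textbf{Related Work:} Guesswork goes back to Massey \cite{Massey}, and Ar{\i}kan \cite{Arikan} found its exponents with and without side information. The minimum of independent guessworks is treated in \cite{multi}, and attacks without synchronization in \cite{MC}. The closest work is \cite{SBCM} together with its journal version \cite{SHBCM}. The latter gives a formula for general channels, and shows that planning the lists jointly does not help on the \texttt{BEC} or the \texttt{BSC}. Both papers take the observations to be independent given the password.

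Our problem reduces to minimizing the variance of a weighted sum with given marginals. For fixed weights this is the subject of antithetic variates and joint mixability \cite{HM,WW}. Here the weights are optimized as well. That $0/1$ systems of size $m$ can force numbers of size $m^{(1/2+o(1))m}$ was discovered by H{\aa}stad \cite{Hastad} and developed by Alon and V\~u \cite{AV}. Hansen et al.\ \cite{HIPT} carried it over to optimal strategies in matrix games. These works suggested the scale of our results. They produce particular large numbers, while we must handle a prescribed denominator and prescribed real marginals. Our lower bound refines the classical use of Cramer's rule and Hadamard's inequality for threshold weights \cite{Muroga}, with a basis of maximal volume as in Auerbach's lemma.

\noindent\textbf{Main Contribution:} Let $g_m$ be the least distance to the floor over all memoryless joint channels with the given marginals. Section~\ref{sec:prelim} shows that $g_m$ equals a minimal variance up to constant factors. Section~\ref{sec:two} gives matching upper and lower bounds for all channels in which each input has at most two possible outputs. For a uniform password and almost every \texttt{BEC} or \texttt{BSC} they yield
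\[
g_m=(m/4)^{-3m/2}\,2^{o(m)} .
\]
Thus $m$ correlated agents can do as well as $m^{(3/2+o(1))m}$ independent ones, and no better. Section~\ref{sec:gen} proves $g_m\le (m/4)^{-m}2^{o(m)}$ for every finite source and channel, and $g_m\ge m^{-O(m)}$ for almost every channel. For typical channels with three or more outputs, we do not determine the constant in front of $m\log m$ in $-\log g_m$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The password letters have a law $P$ of full support on a finite set $\mc X$, and $W$ is a channel from $\mc X$ to a finite set $\mc Y$. The moment $\alpha>0$ is fixed. Logarithms are binary. The positive constants $c,C$ and all asymptotic notation may depend on $\alpha,P,W$, and a term $o(m)$ may have either sign.

We write $\Lambda_m$ for the set of probability vectors of length $m$. For a real $t$, let $\{t\}$ be its fractional part, taken entrywise for vectors, and let $\|t\|$ be its distance to the nearest integer. Let $\rd(t)$ be a random integer in $\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$, drawn with fresh randomness at each use. By Hadamard's inequality in its $0/1$ form (see \cite{HIPT}), the determinant of an $N\times N$ matrix of zeros and ones is at most
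\[
\Gamma_N:=2^{-N}(N+1)^{(N+1)/2}
\]
in absolute value.

\subsection{Background on Independent Side Information}

For a uniform binary password, the decentralized exponents of \cite{SBCM} can be written as
\[
m\log\big(1-\epsilon+\epsilon 2^{\alpha/m}\big)
\quad\text{and}\quad
\alpha H_{\frac{m}{m+\alpha}}(\delta)
\]
for the $\texttt{BEC}_\epsilon$ and the $\texttt{BSC}_\delta$, where $H_\beta$ is the binary R\'enyi entropy. Their limits are $\alpha\epsilon$ and $\alpha H(\delta)$. These limits are special cases of the \emph{floor}
\begin{equation}\label{eq:floor}
E_\infty:=\max_Q\big\{\alpha H_{Q\times W}(X|Y)-D(Q\|P)\big\}.
\end{equation}

Fix a maximizer $Q^*$. It has full support, because the conditional entropy is concave in $Q$ and $-D(Q\|P)$ has infinite inward slope at the boundary. Let $R(x|y)$ be the posterior under $Q^*\times W$. For $W(y|x)>0$ put
\[
\ell(x,y)=-\log R(x|y),\qquad \bar\ell(x)=\sum_y W(y|x)\ell(x,y),
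\]
and let $\ell_{\max}$ be the largest value of $\ell$. The partial derivative of $H_{Q\times W}(X|Y)$ in $Q(x)$ at $Q^*$ is $\bar\ell(x)$. By stationarity, $\alpha\bar\ell(x)-\log(Q^*(x)/P(x))$ does not depend on $x$. Its average under $Q^*$ is $E_\infty$, so
\begin{equation}\label{eq:kkt}
P(x)\,2^{\alpha\bar\ell(x)}=Q^*(x)\,2^{E_\infty}.
\end{equation}

\subsection{Setting}

A \emph{coupling} is a channel $\pi$ from $\mc X$ to $\mc Y^m$ whose $m$ marginals all equal $W$. It is applied independently to each letter of the password. Agent $i$ has a list for each observation $y^n$, and $G_i(x^n|y^n)$ is the position of $x^n$ in that list. The lists may be planned jointly. Define
\begin{align*}
E(\pi)&=\liminf_{n\to\infty}\frac1n\log\min_{G_1,\dots,G_m}
\E\Big[\min_i G_i(X^n|Y^n_{(i)})^\alpha\Big],\\
g_m&=\inf_\pi E(\pi)-E_\infty .
\end{align*}
As in \cite{SBCM}, the limit in $n$ is taken at fixed $m$. Our upper bounds hold for each $n$, so all results remain true with $\limsup$ in place of $\liminf$.

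For a single letter $(X,Y_1,\dots,Y_m)$, let $\xi_i=\ell(X,Y_i)-\bar\ell(X)$. Then $|\xi_i|\le\ell_{\max}$ and $\E[\xi_i|X]=0$. Set
\[
\sigma^2(\pi)=\min_{\lambda\in\Lambda_m}\E_{Q^*\times\pi}\big[(\lambda\cdot\xi)^2\big].
\]

\begin{theorem}\label{thm:var}
There are $c,C>0$ such that, for every $m$ and every coupling $\pi$,
\[
c\,\sigma^2(\pi)\le E(\pi)-E_\infty\le C\,\sigma^2(\pi).
\]
\end{theorem}

\begin{remark}
No coupling goes below the floor. If the observations are pairwise independent given $X$, then $\sigma^2(\pi)=\E_{Q^*\times W}[\xi_1^2]/m$, which is the rate of \cite{SBCM}.
\end{remark}

\begin{proof}
Write $\mu=Q^*\times\pi$ and $\sigma^2=\sigma^2(\pi)$. Let $\lambda$ attain the minimum, and put $\xi^*=\lambda\cdot\xi$.

For the upper bound, let each agent guess in decreasing order of $R^n(\cdot|y^n)$, so that $G_i\le1/R^n(X^n|Y^n_{(i)})$. Since $\min_iG_i\le\prod_iG_i^{\lambda_i}$, equation \eqref{eq:kkt} gives
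\[
E(\pi)\le\log\E_{P\times\pi}2^{\alpha\sum_i\lambda_i\ell(X,Y_i)}
=E_\infty+\log\E_\mu2^{\alpha\xi^*}.
\]
The last term is at most $C\sigma^2$, because $\xi^*$ has mean zero and $|\xi^*|\le\ell_{\max}$.

For the lower bound, we first show that every law $\nu\ll P\times\pi$ satisfies
\begin{equation}\label{eq:com}
E(\pi)\ge\alpha h-D(\nu\|P\times\pi),\quad h=\min_iH_\nu(X|Y_i).
\end{equation}
Fix $\eta>0$. With $\nu^n$-probability tending to one, $\nu^n(X^n|Y^n_{(i)})\le2^{-n(h-\eta)}$ for all $i$. Among the first $2^{n(h-2\eta)}$ entries of any list, those obeying this bound have conditional mass at most $2^{-n\eta}$. Hence $\min_iG_i>2^{n(h-2\eta)}$ with $\nu^n$-probability tending to one, uniformly in the lists. The ratio $(P\times\pi)^n/\nu^n$ is at least $2^{-n(D(\nu\|P\times\pi)+\eta)}$, also with $\nu^n$-probability tending to one. Restricting the expectation to these two events and letting $\eta\to0$ proves \eqref{eq:com}.

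Now fix $\tau>0$ with $\tau\ell_{\max}\le1$ and $\tau\le\alpha/(4+4\alpha)$, and take $\nu=(1+\tau\xi^*)\mu$. Its $X$-marginal is $Q^*$, and $D(\nu\|\mu)\le\log(1+\tau^2\sigma^2)\le2\tau^2\sigma^2$. Therefore
\[
D(\nu\|P\times\pi)\le D(Q^*\|P)+2\tau^2\sigma^2 .
\]
Optimality of $\lambda$ gives $\E_\mu[\xi^*\xi_i]\ge\sigma^2$ for every $i$. By the chain rule for divergence,
\begin{align*}
H_\nu(X|Y_i)&=\E_\nu\ell(X,Y_i)-D(\nu_{X|Y_i}\|R\,|\,\nu_{Y_i})\\
&\ge\E_\mu\ell(X,Y_i)+\tau\E_\mu[\xi^*\xi_i]-D(\nu\|\mu)\\
&\ge H_{Q^*\times W}(X|Y)+\tau\sigma^2-2\tau^2\sigma^2 .
\end{align*}
Substituting in \eqref{eq:com} gives $E(\pi)-E_\infty\ge\alpha\tau\sigma^2/2$.
\end{proof}

\section{BEC, BSC and Other Two-Branch Channels}\label{sec:two}

Call $W$ \emph{two-branch} if each input has at most two outputs of positive probability. Call an input $x$ \emph{active} if it has two such outputs $y_x^0,y_x^1$ and
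\[
\beta_x:=\ell(x,y_x^1)-\ell(x,y_x^0)\ne0 .
\]
The \emph{parameter} of $x$ is then $W(y_x^1|x)$. Let $\beps=(\epsilon_1,\dots,\epsilon_d)\in(0,1)^d$ list the distinct parameters of the active inputs. Given an active input $x$ with parameter $\epsilon_k$, the indicators $Z_i$ of $Y_i=y_x^1$ are $\Ber(\epsilon_k)$, and
\begin{equation}\label{eq:branch}
\lambda\cdot\xi=\beta_x(\lambda\cdot Z-\epsilon_k).
\end{equation}
Given any other input, $\xi=0$. So $g_m=0$ if no input is active.

For a uniform password we may take $Q^*=P$ on the $\texttt{BEC}_\epsilon$, $0<\epsilon<1$, and on the $\texttt{BSC}_\delta$, $0<\delta<1/2$. Both have $d=1$, with parameter $\epsilon$ or $\delta$. A channel from $\{0,1\}$ to $\{0,1\}$ with positive entries and distinct rows has two active inputs, and we may take $\beps=(W(1|0),W(1|1))$.

The answer is expressed through the quantity
\[
\Phi(\beps,B)=\min_{b\in\Z,\ 1\le b\le B}\ \frac{\max_k\|b\epsilon_k\|}{b^2}.
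\]

\begin{theorem}\label{thm:main}
Let $W$ be two-branch with $d\ge1$. There is a sequence $\Delta_m$ such that, for all large $m$,
\[
\frac{c}{m^2}\,\Phi(\beps,\Gamma_{m+d})\le g_m\le C\,\Phi(\beps,\Delta_m),
\]
and both $\Delta_m$ and $\Gamma_{m+d}$ equal $(m/4)^{m/2}2^{o(m)}$.
\end{theorem}

\begin{corollary}\label{cor:ae}
If $\beps$ lies outside a fixed null subset of $(0,1)^d$, then
\[
g_m=(m/4)^{-(1+\frac1{2d})m}\,2^{o(m)} .
\]
For a uniform binary password, the power is $-3m/2$ on almost every \texttt{BEC} and almost every \texttt{BSC}. It is $-5m/4$ on almost every channel from $\{0,1\}$ to $\{0,1\}$.
\end{corollary}

\begin{proof}
By the Borel--Cantelli lemma, for almost every $\beps$ there is $c>0$ with
\begin{equation}\label{eq:bc}
\max_k\|b\epsilon_k\|\ge c\,b^{-1/d}(\log2b)^{-2}\quad\text{for all }b\ge1 .
\end{equation}
Hence $\Phi(\beps,B)\ge cB^{-2-1/d}(\log2B)^{-2}$. Dirichlet's approximation theorem gives a $b\le B$ with $\max_k\|b\epsilon_k\|\le2B^{-1/d}$. By \eqref{eq:bc}, this $b$ is at least $(c/2)^dB(\log2B)^{-2d}$. Hence $\Phi(\beps,B)\le CB^{-2-1/d}(\log2B)^{4d}$. Now apply Theorem~\ref{thm:main}.
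\end{proof}

\begin{corollary}\label{cor:worst}
For a uniform binary password and a dense set of parameters, the \texttt{BEC} and the \texttt{BSC} satisfy $g_m\ge(m/4)^{-m}2^{o(m)}$ along an infinite sequence of $m$.
\end{corollary}

\begin{proof}
Put $B=\Gamma_{m+1}$, and let $O_m$ be the open set of reals $\epsilon$ with $\Phi(\epsilon,B)>1/(mB^2)$. Take any fraction $a/q$ and let $\epsilon=a/q+1/(2qB)$. For $b\le B$, the distance from $b\epsilon$ to $q^{-1}\Z$ is $b/(2qB)$. So $\Phi(\epsilon,B)\ge1/(2qB^2)$, and $\epsilon\in O_m$ once $m>2q$. Every tail union of the sets $O_m$ is therefore dense. By Baire's theorem, a dense set of $\epsilon$ lies in infinitely many $O_m$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The gain requires treating the agents unequally. On the \texttt{BEC} or \texttt{BSC} with parameter $\epsilon$, let $\pi$ be exchangeable. By convexity, equal weights attain $\sigma^2(\pi)$. The integer $\sum_iZ_i$ has variance at least $\{m\epsilon\}(1-\{m\epsilon\})$, with equality when it is distributed as $\rd(m\epsilon)$. So the best exchangeable coupling is at distance $\Theta(\|m\epsilon\|/m^2)$ from the floor. This is at least $m^{-3-o(1)}$ for almost every $\epsilon$, by \eqref{eq:bc}.
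\end{remark}

\begin{remark}
The lower bound requires the joint channel to be memoryless. If whole blocks may be coupled, two agents on the \texttt{BEC} reach the floor: couple their erasure counts antithetically, so that one of the two is always at most the median.
\end{remark}

The next two subsections prove Theorem~\ref{thm:main}.

\subsection{Lower Bound}

We replace the real weights by integer weights, in such a way that small weighted sums remain small.

\begin{lemma}\label{lem:int}
Let $\phi\in\mathbb R^N$ and $z_0\in\{0,1\}^N$ satisfy $\phi\cdot z_0=1$. There is $\psi\in\Z^N$ such that $b:=\psi\cdot z_0\ge1$ and, for all $z\in\{0,1\}^N$,
\[
|\psi\cdot z|\le\Gamma_N\quad\text{and}\quad|\psi\cdot z|\le Nb\,|\phi\cdot z| .
\]
Consequently, every random vector $\tilde Z\in\{0,1\}^N$ satisfies
\begin{equation}\label{eq:int}
|\psi\cdot\E\tilde Z|\le N^2b^2\,\E\big[(\phi\cdot\tilde Z)^2\big].
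\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\phi\cdot z\ne0$ for all nonzero $z\in\{0,1\}^N$. Choose a basis $z_1,\dots,z_N\in\{0,1\}^N$ that maximizes
\[
|\det(z_1,\dots,z_N)|\Big/\prod_j|\phi\cdot z_j| ,
\]
and let $J$ be its determinant. Define $\psi_j\in\Z^N$ by letting $\psi_j\cdot z$ be the determinant with $z$ in place of $z_j$. For $z\in\{0,1\}^N$ we have $|\psi_j\cdot z|\le\Gamma_N$, and by maximality
\[
|\psi_j\cdot z|\le|J|\,|\phi\cdot z|/|\phi\cdot z_j| .
\]
Cramer's rule gives $Jz_0=\sum_j(\psi_j\cdot z_0)z_j$, and so $J=\sum_j(\psi_j\cdot z_0)(\phi\cdot z_j)$. Some $j$ therefore has $|J|/|\phi\cdot z_j|\le N|\psi_j\cdot z_0|$. Take $\psi=\pm\psi_j$.

A general $\phi$ is a limit of vectors of this kind within the hyperplane $\phi\cdot z_0=1$. Only finitely many $\psi$ can occur, so one of them works along a subsequence, and hence in the limit.

Finally, $\psi\cdot\tilde Z$ is an integer, so $|\psi\cdot\tilde Z|\le(\psi\cdot\tilde Z)^2$. This gives \eqref{eq:int}.
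\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\pi$, and let $\lambda$ attain $\sigma^2(\pi)$. Apply Lemma~\ref{lem:int} with $N=m+d$, $\phi=(\lambda,-\beps)$ and $z_0=(1^m,0^d)$. This gives $\psi$ and $1\le b\le\Gamma_N$. Condition on an active input with parameter $\epsilon_k$, and let $\tilde Z$ be $Z$ followed by the $k$-th unit vector of length $d$. Then $\psi\cdot\E\tilde Z=b\epsilon_k+\psi_{m+k}$, so \eqref{eq:int} yields
\[
\|b\epsilon_k\|\le N^2b^2\,\E\big[(\lambda\cdot Z-\epsilon_k)^2\big].
\]
The same $b$ serves for every $k$. By \eqref{eq:branch}, $\sigma^2(\pi)\ge cN^{-2}\Phi(\beps,\Gamma_N)$. Theorem~\ref{thm:var} completes the proof.
\end{proof}

\subsection{Construction}

With $b$ exchangeable agents, the average of the $Z_i$ can be confined to the two multiples of $1/b$ next to its mean. We show that a weighted average of far fewer variables can be confined to the same interval.

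\begin{theorem}\label{thm:round}
Fix $\epsilon_1,\dots,\epsilon_d\in(0,1)$. There are integers $\Delta_m=(m/4)^{m/2}2^{o(m)}$ with the following property. For all large $m$ and every integer $1\le b\le\Delta_m$, there is one vector $\lambda\in\Lambda_m$ such that, for each $k$, some $\Ber(\epsilon_k)$ variables $Z_1,\dots,Z_m$ satisfy
\[
\lfloor b\epsilon_k\rfloor\le b\,(\lambda\cdot Z)\le\lceil b\epsilon_k\rceil
\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $b$ attain $\Phi(\beps,\Delta_m)$. On an active input $x$ with parameter $\epsilon_k$, draw $Z$ as in Theorem~\ref{thm:round} and output $Y_i=y_x^{Z_i}$. On the other inputs use any coupling. The variable $\lambda\cdot Z$ has mean $\epsilon_k$, so its variance is at most
\[
(b\epsilon_k-\lfloor b\epsilon_k\rfloor)(\lceil b\epsilon_k\rceil-b\epsilon_k)/b^2\le\|b\epsilon_k\|/b^2 .
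\]
Now use \eqref{eq:branch} and Theorem~\ref{thm:var}.
\end{proof}

It remains to prove Theorem~\ref{thm:round}. Fix $0<\gamma\le1/2$ with all $\epsilon_k\in[\gamma,1-\gamma]$, and put $r=\lceil4/\gamma\rceil$. Nearly all agents will follow the rows of a matrix with large determinant. The others form $O(\log m)$ small groups, which cancel the errors left by that matrix. We begin with the groups.

\begin{lemma}\label{lem:group}
Let $L=r2^s$ for an integer $s\ge0$. There is $\omega\in\Lambda_{r(s+1)}$ such that, for every multiple $f$ of $1/L$ in $[\gamma/2,1-\gamma/2]$, some vector $Z$ of $\Ber(f)$ variables satisfies $\omega\cdot Z=f$ almost surely.
\end{lemma}

\begin{proof}
Let $f_s=f$ and $f_{j-1}=\rd(r2^{j-1}f_j)/(r2^{j-1})$ for $j=s,\dots,1$. Each $f_j$ is a multiple of $1/(r2^j)$ with mean $f$, and $|f_j-f_{j-1}|\le1/(r2^j)$. Put
\[
f'_0=f_0,\qquad f'_j=f_0+2^j(f_j-f_{j-1})\quad(1\le j\le s).
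\]
Each $f'_j$ is a multiple of $1/r$ with mean $f$. It lies within $2/r\le\gamma/2$ of $f$, and hence in $[0,1]$. Moreover,
\[
2^{-s}f'_0+\sum_{j=1}^s2^{-j}f'_j=f_0+(f_s-f_0)=f .
\]
Take $s+1$ blocks of $r$ variables, and set a uniformly random subset of size $rf'_j$ in block $j$ to one. Give each variable weight $2^{-s}/r$ in block $0$, and $2^{-j}/r$ in block $j\ge1$.
\end{proof}

Next we need a $0/1$ matrix $A$ whose determinant is close to Hadamard's bound and for which the group $\Z^p/A\Z^p$ has few generators. We obtain it by adding a cyclic shift to Paley's matrix \cite{Paley}.

\begin{lemma}\label{lem:matrix}
Let $p\ge7$ be a prime with $p\equiv3\pmod4$. There are $A\in\{0,1\}^{p\times p}$, positive integers $n_1,n_2,n_3$ and vectors $v_1,v_2,v_3\in[0,1)^p$ such that:
\begin{enumerate}
\item $n_1n_2n_3\ge(\frac12\sqrt{p+1}-1)^p$;
\item $n_hv_h$ and $Av_h$ are integer vectors for $h=1,2,3$;
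\item for every $u\in\Z^3$ there is $w\in[0,1)^p$ such that $\zeta=A^{\mathsf T}w$ is an integer vector and $\zeta\cdot v_h-u_h/n_h\in\Z$ for $h=1,2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=(p+1)/4$, and index rows and columns by residues modulo $p$. Let $\mathsf C_{ij}$ indicate that $j-i$ is a nonzero square, and let $\mathsf S_{ij}$ indicate that $j-i=-1$. Since $-1$ is not a square, $A=\mathsf C+\mathsf S$ is a $0/1$ matrix. With $\mathsf I$ the identity and $\mathsf J$ the all-ones matrix, Paley's matrix has row sums $2a-1$ and satisfies
\[
\mathsf C+\mathsf C^{\mathsf T}=\mathsf J-\mathsf I,\qquad
\mathsf C\mathsf C^{\mathsf T}=a\mathsf I+(a-1)\mathsf J .
\]
So the singular values of $\mathsf C$ are at least $\sqrt a$, and those of $A$ are at least $\sqrt a-1>0$. Thus $|\det A|\ge(\sqrt a-1)^p$.

The same identities give $\mathsf C^2=a(\mathsf J-\mathsf I)-\mathsf C$. Identify an integer circulant with its first column. Then $\Z^p/A\Z^p$ is the ring $\Z[\mathsf S]/(A)$. In this ring $\mathsf C=-\mathsf S$, so
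\[
\mathsf S^2=a(\mathsf J-\mathsf I)+\mathsf S,\qquad\mathsf S\mathsf J=\mathsf J .
\]
The additive subgroup generated by $\mathsf I,\mathsf S,\mathsf J$ is thus closed under multiplication by $\mathsf S$, and so it is the whole ring. Hence at most three invariant factors of $A$ exceed one. By the Smith normal form, there are unimodular $\mathsf U,\mathsf V$ with
\[
\mathsf UA\mathsf V=\operatorname{diag}(n_1,n_2,n_3,1,\dots,1).
\]
This gives 1). Let $t_h$ be the $h$-th column of $\mathsf V$, and put $v_h=\{t_h/n_h\}$. Since $At_h$ is divisible by $n_h$, we get 2).

For 3), unimodularity of $\mathsf V$ gives $\zeta'\in\Z^p$ with $\zeta'\cdot t_h=u_h$ for each $h$. Put $w=\{(A^{\mathsf T})^{-1}\zeta'\}$. Then $\zeta-\zeta'$ is an integer combination of rows of $A$. So $\zeta$ is an integer vector, and $(\zeta-\zeta')\cdot v_h\in\Z$ by 2).
\end{proof}

The main step writes a centered variable with the large denominator $b$ in terms of centered integers of polynomial size. Put $M=\lceil3p/\gamma\rceil$ and $t_0=16\lceil\log p\rceil+4$.

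\begin{lemma}\label{lem:rep}
Let $1\le b\le n_1n_2n_3$ be an integer. There is $\theta\in[0,1)^p$ with the following property. Let $U$ be any integer random variable with mean zero, $|U|\le b$, and at most four values. Then, on an extension of the probability space,
\begin{equation}\label{eq:rep}
\frac Ub=M\,\theta\cdot V+\sum_{j=1}^{t_0}u_jT_j ,
\end{equation}
where
\begin{itemize}
\item $V$ takes values in $\{0,1\}^p\cup\{0,-1\}^p$, with $\E V=0$ and $\Pr(V\ne0)\le\gamma$;
\item the $u_j\in[0,1]$ are constants;
\item the $T_j$ are integers with $\E T_j=0$ and $|T_j|\le8Mp$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $N_h=n_1\cdots n_h$, $\kappa=\sum_hN_hv_h\in\Z^p$ and $\theta=\{\kappa/b\}$. These do not depend on $U$.

\emph{Step 1: centered digits.} Let $U'=\rd(U/n_1)$ and
\[
U_1=U-n_1U',\quad U_3=\rd(U'/n_2),\quad U_2=U'-n_2U_3 .
\]
Each $U_h$ has mean zero, $|U_h|\le n_h$, and $U=\sum_hN_hU_h/n_h$. The triple $(U_1,U_2,U_3)$ takes at most $16$ values. Applying Lemma~\ref{lem:matrix} to each value defines random vectors $w$ and $\zeta=A^{\mathsf T}w$. The entries of $\zeta$ are integers in $[0,p)$. The integers $I_h=\zeta\cdot v_h-U_h/n_h$ satisfy $|I_h|\le p^2+1$, and
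\begin{equation}\label{eq:U}
U=\kappa\cdot\zeta-\sum_hN_hI_h .
\end{equation}

\emph{Step 2: the vector $V$.} Expand the entries of each value of $\zeta$ in binary. This gives a fixed set $\mc D\subseteq\{0,1\}^p$ of at most $16\lceil\log p\rceil$ vectors, and random integers $\rho_z\ge0$, with
\[
\zeta=\sum_{z\in\mc D}\rho_zz,\qquad\sum_{z\in\mc D}\rho_z\le2p .
\]
Choose disjoint events, one of probability $\E\rho_z/M$ for each $z\in\mc D$, and one of probability $\E w_i/M$ for each row $A_i$ of $A$. Their total probability is at most $3p/M\le\gamma$. Denote their indicators by $\chi_z$ and $\chi_i$, and set
\[
V=\sum_{z\in\mc D}\chi_zz-\sum_{i=1}^p\chi_iA_i .
\]
Then $M\,\E V=\E\zeta-A^{\mathsf T}\E w=0$.

\emph{Step 3: the remainder.} By \eqref{eq:U},
\begin{equation}\label{eq:rem}
U-M\kappa\cdot V=\sum_{z\in\mc D}(\kappa\cdot z)T_z+\sum_{h=1}^3N_hT_h ,
\end{equation}
where
\[
T_z=\rho_z-M\chi_z,\qquad T_h=M\sum_i\chi_i(A_i\cdot v_h)-I_h .
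\]
These are integers. Clearly $\E T_z=0$, and
\[
\E T_h=\E[w\cdot Av_h]-\E[\zeta\cdot v_h]+\E U_h/n_h=0 .
\]
Also $\sum_z|T_z|\le2p+M\le2M$, and $|T_h|\le Mp+p^2+1\le2Mp$.

Let $u_z=\{\kappa\cdot z/b\}$ and $u_h=\{N_h/b\}$, and define
\[
T_0=\frac Ub-M\theta\cdot V-\sum_{z\in\mc D}u_zT_z-\sum_{h=1}^3u_hT_h .
\]
Dividing \eqref{eq:rem} by $b$ shows that $T_0$ is an integer. It has mean zero, and $|T_0|\le1+Mp+2M+6Mp\le8Mp$. Give it the coefficient $u_0=1$. Renumbering the at most $t_0$ terms and padding with zeros gives \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $p$ be as in Lemma~\ref{lem:matrix}, and let $b\le n_1n_2n_3$. Put $t=dt_0$. Let $L=r2^s$ be minimal with $\gamma L/2\ge8Mp+t+1$, and put $K=Mp+(t+1)L$.

For $\epsilon=\epsilon_k$, define
\[
S=\rd(K\epsilon),\qquad S'=\rd(Kb\epsilon),\qquad U=S'-bS .
\]
Both $S'$ and $bS$ lie in $[b\lfloor K\epsilon\rfloor,b\lceil K\epsilon\rceil]$, and they have the same mean. So Lemma~\ref{lem:rep} applies to $U$. Concatenate the $d$ resulting lists of constants into $u_1,\dots,u_t$. When treating $\epsilon_k$, put $T_j=0$ on the other $d-1$ lists. Then \eqref{eq:rep} holds with $t$ terms, and with the same $\theta$ and $u_j$ for every $k$.

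\emph{Weights.} We use single variables $Z_0,\dots,Z_p$, and groups numbered $0,\dots,t+1$ of $r(s+1)$ variables each. Assign the following nonnegative weights.
\begin{center}
\begin{tabular}{ll}
$Z_i$, $1\le i\le p$ & $M\theta_i$\\
$Z_0$ & $M(p-\sum_i\theta_i)$\\
group $j$, $1\le j\le t$ & $Lu_j$\\
group $0$ & $L(t-\sum_ju_j)$\\
group $t+1$ & $L$
\end{tabular}
\end{center}
Split the weight of each group in the proportions $\omega$ of Lemma~\ref{lem:group}. The total weight is $K$. Dividing by $K$ gives $\lambda$, which does not depend on $k$.

\emph{Joint law for $\epsilon=\epsilon_k$.} Put $Z_0=1$ if $V$ has a negative entry, and $Z_0=0$ if $V$ has a positive entry. On the event $V=0$, randomize $Z_0$ so that $\E Z_0=\epsilon$. This is possible because $\Pr(V\ne0)\le\min(\epsilon,1-\epsilon)$. Each $Z_i=Z_0+V_i$ is then $\Ber(\epsilon)$. Next define
\begin{align*}
F_0&=\rd(L\epsilon)/L,\qquad F_j=F_0+T_j/L\quad(1\le j\le t),\\
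F_{t+1}&=(S-MpZ_0-tLF_0)/L .
\end{align*}
All of these are multiples of $1/L$ with mean $\epsilon$. We have $L|F_j-\epsilon|\le1+8Mp$ for $j\le t$, and $L|F_{t+1}-\epsilon|\le1+Mp+t$. So they all lie in $[\gamma/2,1-\gamma/2]$. Conditionally on everything drawn so far, fill group $j$ by Lemma~\ref{lem:group} with $f=F_j$. Each of its variables is $\Ber(\epsilon)$, since $\E F_j=\epsilon$.

Write $Z$ for the vector of all the variables. Its weighted sum is
\begin{align*}
K\lambda\cdot Z&=M\theta\cdot V+MpZ_0+\sum_{j=1}^tu_jT_j+tLF_0+LF_{t+1}\\
&=U/b+S=S'/b .
\end{align*}
Hence $b(\lambda\cdot Z)=\rd(Kb\epsilon)/K$. Since $K$ is an integer, this lies between $\lfloor b\epsilon\rfloor$ and $\lceil b\epsilon\rceil$.

\emph{Number of variables.} We used $p+1+(t+2)r(s+1)\le p+C\log^2p$ variables, where $C$ depends only on $d$ and $\gamma$. Further variables can be added with weight zero. Let $p$ be the largest prime $p\equiv3\pmod4$ below $m-C\log^2m$, and put $\Delta_m=n_1n_2n_3=|\det A|$. The number of such primes up to $x$ is $\frac12\operatorname{li}(x)+O(xe^{-c\sqrt{\ln x}})$ \cite[Ch.~20]{Dav}. Therefore $p=m-O(m/\log^2m)$, and Lemma~\ref{lem:matrix} gives
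\[
\log\Delta_m\ge\frac p2\log\frac p4-O(\sqrt p)=\frac m2\log\frac m4-o(m).
\]
The matching upper estimate is $\Delta_m\le\Gamma_p$.
\end{proof}

\section{General Channels}\label{sec:gen}

\subsection{Construction}

In Theorem~\ref{thm:round}, one weight vector serves several parameters. This allows us to treat any finite channel.

\begin{theorem}\label{thm:all}
For every $\alpha$, $P$ and $W$,
\[
0\le g_m\le(m/4)^{-m}\,2^{o(m)} .
\]
\end{theorem}

\begin{remark}
By Corollary~\ref{cor:worst}, the right side cannot be multiplied by $2^{-\eta m}$ for any $\eta>0$, even if $W$ is restricted to be a \texttt{BEC} and $\eta$ may depend on $W$.
\end{remark}

\begin{proof}
Fix $x$. Consider the laws on the support of $W(\cdot|x)$ under which $\ell(x,\cdot)$ has mean $\bar\ell(x)$. They form a polytope whose vertices have at most two atoms. Write $W(\cdot|x)$ as a mixture of these vertices. For each vertex with two atoms $y^0,y^1$, record the mass of $y^1$. Doing so for all $x$ gives a finite list $\epsilon_1,\dots,\epsilon_d\in(0,1)$ that does not depend on $m$. If the list is empty, then $\xi=0$ and $g_m=0$. Otherwise apply Theorem~\ref{thm:round} with $b=\Delta_m$.

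Define $\pi$ as follows. On input $x$, draw one vertex from the mixture. If it has a single atom, give that output to all agents. If it has two atoms and recorded mass $\epsilon_k$, draw $Z$ for $\epsilon_k$ and output $Y_i=y^{Z_i}$. Each $Y_i$ has law $W(\cdot|x)$. In the first case $\lambda\cdot\xi=0$. In the second,
\[
|\lambda\cdot\xi|=|\ell(x,y^1)-\ell(x,y^0)|\,|\lambda\cdot Z-\epsilon_k|\le\ell_{\max}/\Delta_m .
\]
Theorem~\ref{thm:var} now gives $0\le g_m\le C\Delta_m^{-2}$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:generic}
Let $|\mc X|,|\mc Y|\ge2$. For Lebesgue-almost every $W$, and all $P$ and $\alpha$,
\[
g_m\ge m^{-\left(\frac{|\mc Y|^2-1}{2}+o(1)\right)m}.
\]
Together with Theorem~\ref{thm:all}, this gives $g_m=2^{-\Theta(m\log m)}$ for these channels.
\end{theorem}

\begin{proof}
Put $q=|\mc Y|-1$. Almost every $W$ has positive entries and distinct rows. By the Borel--Cantelli lemma, almost every $W$ also admits $c>0$ such that
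\begin{equation}\label{eq:lin}
\Big\|\sum_{y=1}^qb_yW(y|x)\Big\|\ge c\,B^{-q}(\log2B)^{-2}
\end{equation}
for every $x$, every numbering $0,\dots,q$ of the outputs, every $B\ge1$, and every nonzero integer vector $(b_y)$ with entries in $[-B,B]$. Fix such a $W$.

Since $Q^*$ has full support, $X$ and $Y$ are dependent under $Q^*\times W$. So we can choose $x$ and a numbering with $\beta:=\ell(x,1)-\ell(x,0)\ne0$. Fix $\pi$, let $\lambda$ attain $\sigma^2(\pi)$, and condition on $X=x$.

Let $N=mq+1$. Let $\tilde Z\in\{0,1\}^N$ consist of the indicators of $Y_i=y$, for $1\le i\le m$ and $1\le y\le q$, followed by a one. Define
\[
\phi_{i,y}=\lambda_i\,\frac{\ell(x,y)-\ell(x,0)}{\beta},\qquad
\phi_N=\frac{\ell(x,0)-\bar\ell(x)}{\beta},
\]
so that $\phi\cdot\tilde Z=\lambda\cdot\xi/\beta$. Let $z_0$ indicate the coordinates $(i,1)$, $1\le i\le m$. Then $\phi\cdot z_0=1$, and Lemma~\ref{lem:int} applies.

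The integers $b_y=\sum_i\psi_{i,y}$ satisfy $|b_y|\le\Gamma_N$ and $b_1=b\ge1$. Moreover $\psi\cdot\E\tilde Z=\sum_yb_yW(y|x)+\psi_N$. By \eqref{eq:int} and \eqref{eq:lin},
\[
\sigma^2(\pi)\ge c\,N^{-2}\,\Gamma_N^{-(q+2)}(\log2\Gamma_N)^{-2}.
\]
Since $\log\Gamma_N=(q/2+o(1))\,m\log m$ and $q(q+2)=|\mc Y|^2-1$, the claim follows from Theorem~\ref{thm:var}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{SBCM} S.~Salamatian, A.~Beirami, A.~Cohen, and M.~M\'edard, ``Centralized vs decentralized multi-agent guesswork,'' in \emph{Proc. IEEE ISIT}, 2017, arXiv:1705.09372.
\bibitem{Massey} J.~L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE ISIT}, 1994, p.~204.
\bibitem{Arikan} E.~Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~99--105, 1996.
\bibitem{multi} M.~M. Christiansen, K.~R. Duffy, F.~du~Pin Calmon, and M.~M\'edard, ``Multi-user guesswork and brute force security,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015, arXiv:1405.5024.
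\bibitem{MC} N.~Merhav and A.~Cohen, ``Universal randomized guessing with application to asynchronous decentralized brute-force attacks,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1811.04363.
\bibitem{SHBCM} S.~Salamatian, W.~Huleihel, A.~Beirami, A.~Cohen, and M.~M\'edard, ``Centralized vs decentralized targeted brute-force attacks: Guessing with side-information,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020, arXiv:2008.12823.
\bibitem{HM} J.~M. Hammersley and K.~W. Morton, ``A new Monte Carlo technique: Antithetic variates,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~52, pp.~449--475, 1956.
\bibitem{WW} B.~Wang and R.~Wang, ``Joint mixability,'' \emph{Math. Oper. Res.}, vol.~41, pp.~808--826, 2016.
\bibitem{Hastad} J.~H{\aa}stad, ``On the size of weights for threshold gates,'' \emph{SIAM J. Discrete Math.}, vol.~7, pp.~484--492, 1994.
\bibitem{AV} N.~Alon and V.~H. V\~u, ``Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs,'' \emph{J. Combin. Theory Ser. A}, vol.~79, pp.~133--160, 1997.
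\bibitem{HIPT} K.~A. Hansen, R.~Ibsen-Jensen, V.~V. Podolskii, and E.~Tsigaridas, ``Patience of matrix games,'' \emph{Discrete Appl. Math.}, vol.~161, 2013, arXiv:1206.1751.
\bibitem{Muroga} S.~Muroga, \emph{Threshold Logic and Its Applications}. Wiley, 1971.
\bibitem{Paley} R.~E. A.~C. Paley, ``On orthogonal matrices,'' \emph{J. Math. and Phys.}, vol.~12, pp.~311--320, 1933.
\bibitem{Dav} H.~Davenport, \emph{Multiplicative Number Theory}, 3rd~ed. Springer, 2000.
\end{thebibliography}

\end{document}
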